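# Escaping Degenerate Saddle Points with Correlated Negative Curvature: Dimension-Free at Order Three, but Not at Order Four

Claude

*Autonomous unpublished manuscript*

## Abstract

The correlated negative curvature (CNC) condition asks that stochastic gradients have a component along the bottom eigenvector of the Hessian. It has been used to escape strict saddle points at a cost independent of the dimension $d$. Although it mentions only the Hessian, we show that it also controls degenerate saddle points. For a sum of $n$ smooth functions satisfying the CNC condition, we find an approximate third-order local minimizer with gradient norm at most $\epsilon$ using $\tilde O(n\epsilon^{-4/3}+n^{3/4}\epsilon^{-5/3})$ evaluations of component values and gradients. Neither the cost nor any tolerance depends on $d$, whereas without the condition the task takes $\Omega(d)$ evaluations. We then show that the gain stops at this order. There are finite sums that satisfy the CNC condition everywhere, with absolute constants, on which every randomized algorithm needs $\Omega(d)$ evaluations to find an approximate fourth-order local minimizer.

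## 1 Introduction

We consider the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{z=1}^n f_z(x), \tag{1}$$
with smooth and possibly nonconvex components. The usual target is a second-order stationary point, where $\|\nabla f(x)\|\le\epsilon_g$ and $\nabla^2f(x)\succeq-\epsilon_hI$. Gradient methods with isotropic perturbations reach one with an overhead polylogarithmic in $d$ (Jin et al., 2017).

Daneshmand et al. (2018) removed this overhead by perturbing with a stochastic gradient, under the CNC condition. Liang, Tong, Zhu and Bi (2021) combined that perturbation with the stochastically controlled stochastic gradient (SCSG) method of Lei et al. (2017), obtaining CNC-SCSG. To regard its output as a local minimizer, they assume that all saddles are strict.

The CNC condition does not imply strictness. The pair $f_{1,2}(x)=\sin^3(x_1)\pm x_1$ satisfies it in every dimension, yet the origin is a second-order stationary point that is not a minimizer. Degenerate saddles of this kind can be escaped in polynomial time, but the method of Anandkumar and Ge (2016) loses a power of $d$. This suggests a question:

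*Does the CNC condition remove the dimension at degenerate saddles too, and if so, up to which order?*

The condition makes no promise at a degenerate saddle, since the Hessian there has no negative eigenvalue. The noise may also be confined to a line, so the anti-concentration arguments used for isotropic noise are unavailable. However, points of negative curvature accumulate at such a saddle, and the condition holds at each of them. We determine how much this constrains the higher derivatives.

**Our contributions.** We prove that, under the CNC condition, one suitably filtered stochastic gradient step turns a third-order saddle into a strict one (Lemma 4). This gives a variance-reduced algorithm, CNC3, which finds third-order local minimizers with no dependence on $d$ (Theorems 1 and 2). We then construct a quartic saddle that satisfies the CNC condition everywhere and still hides its descent direction (Theorem 3). At fixed accuracy, the number of gradient evaluations therefore depends on $d$ as follows.

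| Order of local optimality | Without CNC | With CNC |
|---|---|---|
| 2 | at most polylog $d$ | independent of $d$ (earlier work) |
| 3 | $\Omega(d)$ | **independent of $d$** |
| 4 | $\Omega(d)$ | $\boldsymbol{\Omega(d)}$ |

The bold entries are our results. The lower bounds without CNC are a by-product, included for comparison.

## 2 Related works

Three lines of work are closest to ours.

**Perturbation methods.** CNC-GD (Daneshmand et al., 2018) and CNC-SCSG (Liang et al., 2021) have stated cost $\tilde O(n\epsilon^{-2})$ for $\epsilon_g=\epsilon$ and $\epsilon_h\asymp\epsilon^{2/5}$. Neon2 (Allen-Zhu and Li, 2018) extracts negative curvature from gradient differences and an isotropic start. For eigenvector approximation from matrix-vector products, a factor $\log d$ is unavoidable in general (Simchowitz et al., 2017). All these results concern order two.

**Higher-order methods.** Anandkumar and Ge (2016) gave the first efficient algorithm for third-order local minima and proved that order four is NP-hard. Their algorithm uses Hessians and third derivatives. Its bound on the third derivative, stated in Frobenius norm, carries a factor $d^{3/2}$, and they ask whether this can be improved. Zhu et al. (2020) give an adaptive version. Lucchi and Kohler (2019) and Cartis et al. (2020) bound the number of iterations of tensor methods, where each iteration must itself find a high-order critical point of a polynomial model. We know of no earlier third-order guarantee whose gradient cost and tolerances are both free of $d$.

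**Acceleration and variance reduction.** With a Lipschitz third derivative, $\tilde O(\epsilon^{-5/3})$ full gradients suffice for first-order stationarity (Carmon et al., 2017). The exponent is optimal for deterministic methods (D. Zhou, 2026). Yu et al. (2018) use the same smoothness to take longer negative curvature steps. With only a Lipschitz Hessian, the high-accuracy cost of second-order stationarity is $\tilde\Theta(n^{3/4}\epsilon^{-7/4})$ under averaged smoothness (Q. Zhou, 2026). We solve linear systems with Katyusha X (Allen-Zhu, 2018), which adds momentum to SCSG-type epochs.

## 3 Preliminaries

Norms of matrices and tensors are operator norms. Brackets denote multilinear evaluation, as in $\nabla^3f(x)[u,v,w]$. We write $E_z$ for the average over $z\in[n]$. An incremental first-order oracle (IFO) call returns $(f_z(x),\nabla f_z(x))$ exactly. The notation $\tilde O$ hides powers of logarithms of the problem parameters, never of $d$. The starting point satisfies $f(x_0)-\inf f\le\Delta$.

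**Definition 1.** A point $x$ is an *$(\epsilon_g,\epsilon_h,\Lambda)$-third-order stationary point* if $\|\nabla f(x)\|\le\epsilon_g$, $\nabla^2f(x)\succeq-\epsilon_hI$, and
$$\big(\nabla^3f(x)[u,u,u]\big)^2\le\Lambda\max\{\epsilon_h,\ \nabla^2f(x)[u,u]\}\quad\text{for all unit }u. \tag{2}$$

When $\epsilon_g=\epsilon_h=0$, the third derivative vanishes on the kernel of the Hessian. This is the third-order condition of Anandkumar and Ge (2016). The next definition is a quantitative form of their notion of a $p$-th order local minimum.

**Definition 2.** A point $x$ is an *$(\alpha,\Lambda)$-local minimizer of order $p$* if $f(y)\ge f(x)-\alpha-\Lambda\|y-x\|^{p+1}$ for all $y$.

**Assumption 1.** Each $f_z$ has an $L$-Lipschitz gradient, a $\rho$-Lipschitz Hessian and an $M$-Lipschitz third derivative, and $\|\nabla f_z\|\le l$.

**Assumption 2 (CNC).** There is $\tau>0$ such that $E_z\langle v,\nabla f_z(x)\rangle^2\ge\tau$ whenever $\lambda_{\min}(\nabla^2f(x))<0$ and $v$ is a unit eigenvector for this eigenvalue.

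Assumption 1 adds only the constant $M$ to that of Liang et al. (2021). Assumption 2 is their definition of the CNC condition. Like Daneshmand et al. (2018), we impose it on the whole space and not only near saddles.

**Remark 1.** Expanding $\langle\nabla f_z(x+tu)-\nabla f_z(x-tu),u\rangle$ gives $\|\nabla^2f_z(x)\|\le l/t+Mt^2/6$ for every $t>0$. Taking $t=(l/M)^{1/3}$, we may and do assume $L^3\le2l^2M$.

## 4 The CNC3 algorithm

Fix $\epsilon>0$ with $\epsilon_h:=M^{1/3}\epsilon^{2/3}\le L$. Replace $f_z(x)$ by $f_z(rx)/(\epsilon r)$, where $r=(\epsilon/M)^{1/3}$. In these *normalized units*,
$$M=\epsilon=\epsilon_h=1,\qquad 1\le L,\qquad L^3\le 2l^2,$$
and $l^2/\tau$ is unchanged. The algorithm, Section 6 and Appendix A use these units. The parameters are listed in Table 1, and a quotient with zero denominator is set to zero.

There are two primitives.

- $\mathrm{Noise}(x)$ returns $\zeta/\|\zeta\|$, where $\zeta=n^{-1/2}\sum_z\omega_z\nabla f_z(x)$ and the $\omega_z$ are independent standard normal scalars.
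- $\mathrm{Solve}(x,\sigma,b)$ approximates $(\nabla^2f(x)+\sigma I)^{-1}b$ using IFO calls only (Lemma 1).

**Algorithm 1: Subroutines**

*Curv$(x)$, which returns directions.*
1. Set $b_0=\mathrm{Noise}(x)$.
2. For each $\sigma\in\{2,4,8,\dots\}$ with $\sigma\le4L$, iterate $b_{k+1}=\mathrm{Solve}(x,\sigma,b_k)$ for $0\le k<m$, and output $b_m/\|b_m\|$.

*Kick$(x)$, which returns points.*
1. Set $\xi=\mathrm{Noise}(x)$.
2. For each $\sigma\in\{4,16,64,\dots\}$ with $\sigma\le L$, set $w=\sigma\,\mathrm{Solve}(x,\sigma,\xi)$. For both points $y=x\pm\sqrt\sigma\,w$, output $y$ and all points $y\pm\sqrt\sigma\,v$ with $v\in\mathrm{Curv}(y)$.

*Newton$(x)$, which returns points.*
1. Set $h_0=0$. For $k=0,\dots,m$, set
$$g_k=\nabla f(x+h_k)+2h_k,\qquad d_k=-\mathrm{Solve}(x,2,g_k),\qquad h_{k+1}=h_k+d_k,$$
and let $\lambda_k=|\langle g_k,d_k\rangle|^{1/2}$ and $a_k=d_k/\lambda_k$.
2. Output $x^+=x+h_m$, the point $x+a_0/200$, and all points $x+c(\pm a_i\pm a_j\pm a_k)$ with $c\in\{1,2\}$ and $0\le i,j,k\le m$.

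**Algorithm 2: CNC3**

Start at $x=x_0$ and repeat the following for at most $N$ rounds.
1. Collect the points of Newton$(x)$. In each of $J$ independent repetitions, add the points of Kick$(x)$ and the points $x\pm v$ with $v\in\mathrm{Curv}(x)$.
2. If a collected point $y$ has $f(y)\le f(x)-c_0$, move to it and begin the next round.
3. Otherwise, return $x$ if $\|\nabla f(x)\|\le1$, and move to $x^+$ if not.

Kick is the step that handles degenerate saddles. It uses the noise twice: once to create negative curvature, and once, inside Curv, to find it.

**Remark 2.** The filter $\sigma(H+\sigma I)^{-1}$ in Kick has a counterpart in CNC-SCSG. On a quadratic with Hessian $H$, an SCSG epoch has geometric length. Its mean effect on a displacement is therefore this same filter, with $1/\sigma$ equal to the stepsize times the mean length, whenever the series converges.

**Convergence analysis.** The two theorems are stated in the original units.

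**Theorem 1.** Under Assumptions 1 and 2, let $\delta\in(0,1)$ and $\Lambda=CMl^2/\tau$, where $C$ is an absolute constant. With probability at least $1-\delta$, Algorithm 2 returns an $(\epsilon,\,M^{1/3}\epsilon^{2/3},\,\Lambda)$-third-order stationary point within $O(1+\Delta M^{1/3}\epsilon^{-4/3})$ rounds. This point is a $(2M^{-1/3}\epsilon^{4/3},\Lambda)$-local minimizer of order three.

**Theorem 2.** The expected number of IFO calls made by Algorithm 2 is
$$\tilde O\Big(\big(1+\Delta M^{1/3}\epsilon^{-4/3}\big)\big(n+n^{3/4}L^{1/2}M^{-1/6}\epsilon^{-1/3}\big)\Big).$$
It is independent of $d$ and polylogarithmic in $l^2/\tau$ and $1/\delta$.

The exponent $5/3$ is the one that Carmon et al. (2017) obtain for a small gradient alone. Compared with CNC-SCSG, the added smoothness also improves the cost and the curvature tolerance.

## 5 The limit of the CNC condition

One might hope to repeat the idea and use three noise vectors at a fourth-order saddle. No such method can be dimension-free.

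**Theorem 3.** There are absolute constants $C',\tau_0>0$ with the following property. For every $\Lambda>0$ there are $\alpha,c>0$ such that, for all large $d$ and every randomized algorithm making at most $cd$ IFO calls, some instance of (1) with $n=6$ satisfies all of the following.

1. The derivatives of orders one to five of every $f_z$ are bounded by $C'$, and $f(0)-\inf f\le C'$.
2. Assumption 2 holds with $\tau=\tau_0$.
3. The output is an $(\alpha,\Lambda)$-local minimizer of order four with probability at most $e^{-cd}$.

If item 2 is dropped, the statement also holds for order three.

The instances are built from a quartic form in $(t,y,x)\in\mathbb R\times\mathbb R^2\times\mathbb R^{d-3}$:
$$G=25\big(\|x\|^2+100\|y\|^2-t^2\big)^2+4\big(\|x\|^2+\|y\|^2\big)^2-5\langle u,x\rangle^4. \tag{3}$$
The noise acts only on $(t,y)$, and $G$ is negative only where $x$ is correlated with the hidden unit vector $u$. The first term enforces the CNC condition in two ways. A direction of negative curvature in the $x$-block is either coupled to $t$, or dominated by a more negative direction in the $y$-block.

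## 6 Proof sketches

**Table 1: Parameters, in normalized units.**

| Notation | Value | Role |
|---|---|---|
| $\theta$ | $\sqrt\tau/(16l)\le1/16$ | overlap of the noise |
| $K$ | $(576/\theta)^2$ | $\Lambda/M$ |
| $c_0$ | $10^{-5}$ | required decrease |
| $\omega$ | $\theta/(12\sqrt L)$ | eigenvector accuracy |
| $m$ | $\lceil13\log(1/\omega)\rceil$ | inner iterations |
| $N$ | $2\lceil\Delta/c_0\rceil+2$ | rounds |
| $J$ | $\lceil4\log(2N/\delta)\rceil$ | repetitions |
| $\eta$ | $\min\{\omega/(2m),\ \delta/(2S)\}$ | accuracy of Solve |

Here $S=O(NJm\log^2(4L))$ is the number of calls to Solve in $N$ rounds. We split the rounds according to which part of Definition 1 fails. The lemmas are proved in Appendix A. Throughout, $H=\nabla^2f(x)$ and $T=\nabla^3f(x)$.

**Lemma 1.** (a) If a unit vector $v$ satisfies $E_z\langle v,\nabla f_z(x)\rangle^2\ge\tau/4$, then $|\langle v,\mathrm{Noise}(x)\rangle|\ge\theta$ with probability at least $1/2$.

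(b) For $2\le\sigma\le4L$, Solve can be implemented with $O((n+n^{3/4}\sqrt L)\log(L/\eta))$ expected IFO calls. If $H\succeq-\frac\sigma2I$, then with probability at least $1-\eta$ its output $w$ satisfies $\|(H+\sigma I)w-b\|\le\eta\|b\|$.

Call a run of Solve *bad* if $H\succeq-\frac\sigma2I$ holds and this residual bound fails.

**Regime with large negative curvature.** Here Curv is the shift-and-invert method (Garber et al., 2016), started from the gradient noise.

**Lemma 2.** Suppose $\lambda_{\min}(H)=-\mu\le-1$. With probability at least $1/2$, either a call is bad or Curv$(x)$ outputs a unit vector $v$ with $H[v,v]\le-\mu/2$.

**Regime with large gradients.** Newton's iteration with a frozen Hessian either contracts or exposes a large third derivative among its own steps. This follows the "convex until proven guilty" pattern of Carmon et al. (2017).

**Lemma 3.** Suppose $H\succeq-I$ and no call is bad. Then either Newton$(x)$ outputs a point with value at most $f(x)-c_0$, or $\|\nabla f(x^+)\|\le1$ and $f(x^+)\le f(x)$.

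**Regime around degenerate saddles.** The next lemma is the main step.

**Lemma 4.** Suppose $H\succeq-I$ and (2) fails at $x$ with $\Lambda=K$. Then there are a power of four $\sigma\in[4,L]$ and a unit vector $v$ with the following properties.

1. $E_z\langle v,\nabla f_z(x)\rangle^2\ge\tau/4$.
2. Let $\|\xi'\|\le9/8$, $|\langle v,\xi'\rangle|\ge3\theta/4$ and $w=\sigma(H+\sigma I)^{-1}\xi'$. The two points $x\pm\sqrt\sigma\,w$ have average value at most $f(x)+\sigma^2/2$, and at one of them $\lambda_{\min}(\nabla^2f)\le-14\sigma$.

To see why, walk along a direction $u$ that violates (2), until the bottom eigenvalue at $x+su$ equals $-\sigma$. The algorithm knows neither $u$ nor this point, but the CNC condition holds there, so the bottom eigenvector $v$ is correlated with the noise $\xi$. Its eigenvector equation reads
$$(H+\sigma I)v\approx-s\,T[u,v,\cdot].$$
Pairing with $w=\sigma(H+\sigma I)^{-1}\xi$ gives $s\,T[u,v,w]\approx-\sigma\langle v,\xi\rangle$. Since $T$ is symmetric, we may exchange the roles of $u$ and $w$. Thus moving along the *known* vector $w$ also changes the Hessian substantially.

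Reducing a cubic form to one of its matrix slices is a familiar device (Khot and Naor, 2008; He et al., 2010), which normally loses about $\sqrt d$. Here the eigenvector equation supplies a slice that loses only $O(l/\sqrt\tau)$.

**Lemma 5.** Under the hypotheses of Lemma 4, with probability at least $1/4$, either a call is bad or Kick$(x)$ outputs a point with value at most $f(x)-1$.

**Proof sketch of Theorem 1.** A point that fails the second- or third-order condition is left with a decrease of at least $c_0$. A point that fails only the gradient condition is either left in the same way or replaced by one with a small gradient. Hence at least one of any two consecutive rounds makes progress or terminates.

## 7 Conclusion

The CNC condition was introduced to remove logarithmic factors at strict saddles. We have shown that it removes a polynomial factor at third-order saddles, and that it does not make fourth-order saddles dimension-free.

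The upper bound needs a uniform $\tau$. The bound that Daneshmand et al. (2018) prove for learning half-spaces shrinks with the eigenvalue, so that problem is not covered. Our constants are large, and we make no claim about practical performance. We leave open whether the factor $l^2/\tau$ in $\Lambda$ is necessary, and whether order four remains NP-hard when $l^2/\tau$ is bounded.

## Appendix A: Detailed proofs

Since $M=1$, Taylor's theorem gives
$$\Big|f(x+h)-f(x)-\langle\nabla f(x),h\rangle-\tfrac12H[h,h]-\tfrac16T[h,h,h]\Big|\le\tfrac1{24}\|h\|^4, \tag{4}$$
$$\big\|\nabla^2f(x+h)-H-T[h,\cdot,\cdot]\big\|\le\tfrac12\|h\|^2. \tag{5}$$
As in Carmon et al. (2017) and Yu et al. (2018), averaging over a sign removes the odd terms:
$$\tfrac12\big(f(x+h)+f(x-h)\big)\le f(x)+\tfrac12H[h,h]+\tfrac1{24}\|h\|^4. \tag{6}$$

### A.1 The primitives

*Proof of Lemma 1.* (a) The variable $\langle v,\zeta\rangle$ is a centered Gaussian with variance at least $\tau/4$. So $|\langle v,\zeta\rangle|<\sqrt\tau/8$ has probability at most $1/5$. Since $E\|\zeta\|^2\le l^2$, the event $\|\zeta\|>2l$ has probability at most $1/4$. Outside these two events the overlap is at least $\theta$.

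(b) We use the following result (Allen-Zhu, 2018, Theorem 1). Suppose an average of $n$ functions with $L'$-Lipschitz gradients is $\mu'$-strongly convex. Then Katyusha X reduces the expected optimality gap by a factor $\varepsilon$ using $O((n+n^{3/4}\sqrt{L'/\mu'})\log(1/\varepsilon))$ component gradients in expectation. Its number of epochs is fixed in advance, so the cost bound holds on any input.

If $b=0$, return $0$. Otherwise scale so that $\|b\|=1$. Put $\gamma=\eta/(16\rho)$ and
$$\psi_z(w)=\frac{f_z(x+\gamma w)-\gamma\langle\nabla f_z(x),w\rangle}{\gamma^2}+\frac\sigma2\|w\|^2-\langle b,w\rangle+L(\|w\|-4)_+^2.$$
The last term is the convexifying penalty of Carmon et al. (2018). Each $\nabla\psi_z$ costs two IFO calls and is $7L$-Lipschitz.

Let $\psi=E_z\psi_z$ and assume $H\succeq-\frac\sigma2I$. The Hessian of $\psi$ exists off the sphere $\|w\|=4$. For $\|w\|\le8$ it is at least $(\sigma/2-8\rho\gamma)I\succeq\frac12I$. For $\|w\|>8$ the penalty has Hessian at least $LI$, so the total is at least $\sigma I$. Hence $\psi$ is $\frac12$-strongly convex. Since $\nabla\psi(0)=-b$, we have $\psi(0)-\min\psi\le1$.

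Run Katyusha X from $0$ with $\varepsilon=\eta^3/(56L)$. Because $\|\nabla\psi\|^2\le14L(\psi-\min\psi)$, Markov's inequality gives $\|\nabla\psi(w)\|\le\eta/2$ with probability at least $1-\eta$. Strong convexity then gives $\|w\|\le2(1+\eta/2)\le4$, so the penalty is inactive. Therefore $\nabla\psi(w)$ differs from $(H+\sigma I)w-b$ by at most $\rho\gamma\|w\|^2/2\le\eta/2$. ∎

### A.2 Rounds with large negative curvature

*Proof of Lemma 2.* Let $v_*$ be a unit bottom eigenvector of $H$. By Assumption 2 and Lemma 1(a), $|\langle v_*,b_0\rangle|\ge\theta$ with probability at least $1/2$. Assume this, and that no call is bad.

Since $1\le\mu\le L$, the grid contains some $\sigma\in[2\mu,4\mu)$. The matrix $R=(\sigma-\mu)(H+\sigma I)^{-1}$ has norm one and fixes $v_*$. The vectors $\tilde b_k=(\sigma-\mu)^kb_k$ satisfy $\|\tilde b_{k+1}-R\tilde b_k\|\le\eta\|\tilde b_k\|$. Hence
$$\|\tilde b_m-R^mb_0\|\le(1+\eta)^m-1\le2m\eta\le\omega.$$

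Write $\tilde b_m=b'+b''$, where $b'$ is the projection onto the eigenspaces of $H$ with eigenvalue at most $-3\mu/4$. On the orthogonal complement, $R$ has norm at most $(\sigma-\mu)/(\sigma-3\mu/4)\le12/13$. Thus $\|b''\|\le2\omega$ and $\|b'\|\ge\theta-\omega\ge\theta/2$, so $\|b''\|^2\le\|b'\|^2/(9L)$. It follows that
$$H[\tilde b_m,\tilde b_m]+\tfrac\mu2\|\tilde b_m\|^2\le-\tfrac\mu4\|b'\|^2+\tfrac{3L}2\|b''\|^2<0. \qquad∎$$

### A.3 Rounds with large gradients

*Proof of Lemma 3.* Let $A=H+2I$, so that $I\preceq A\preceq3LI$. Write $\|h\|_A^2=A[h,h]$ and $\|g\|_*^2=A^{-1}[g,g]$. We have $Ad_k=-g_k+e_k$ with
$$\|e_k\|_*\le\eta\sqrt{3L}\,\|g_k\|_*\le\|g_k\|_*/100.$$
Hence $-\langle g_k,d_k\rangle\ge0.99\|g_k\|_*^2$ and $\|d_k\|_A\le1.01\|g_k\|_*$. Consequently
$$\langle g_k,a_k\rangle=-\lambda_k,\qquad\|g_k\|_*\le1.006\lambda_k,\qquad\|a_k\|\le\|a_k\|_A\le1.02.$$
Assume that no output point has value at most $f(x)-c_0$.

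*The third derivative is bounded on the steps.* Let $a=\pm a_i\pm a_j\pm a_k$, so that $\|a\|\le\|a\|_A\le4$. By (4),
$$-3\le2f(x-a)+f(x+2a)-3f(x)\le T[a,a,a]+3H[a,a]+\tfrac34\|a\|^4\le T[a,a,a]+240.$$
The same holds for $-a$, so $|T[a,a,a]|\le243$. The average of $T[a,a,a]$ over the eight sign choices, weighted by the product of the signs, equals $6T[a_i,a_j,a_k]$. Hence
$$|T[a_i,a_j,a_k]|\le41\qquad(0\le i,j,k\le m). \tag{7}$$

*The first step is short.* Put $t=1/200$. By (4) and (7), $f(x+ta_0)-f(x)\le-t\lambda_0+0.6t^2$. Since $0.4t^2=c_0$, this forces $\lambda_0<t$.

*The iteration contracts.* Let $k<m$, and suppose $\lambda_j\le2^{-j}t$ for all $j\le k$. Every $h$ on the segment $[h_k,h_{k+1}]$ is a nonnegative combination of $a_0,\dots,a_k$ with total weight at most $0.01$. By (5) and (7),
$$\big|(\nabla^2f(x+h)-H)[a_i,a_j]\big|\le0.42\qquad(0\le i,j\le m). \tag{8}$$
Moreover,
$$g_{k+1}=e_k+\int_0^1\big(\nabla^2f(x+h_k+sd_k)-H\big)d_k\,ds.$$
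Pairing with $-a_{k+1}$ gives $\lambda_{k+1}\le(0.011+0.42)\lambda_k\le\lambda_k/2$, which continues the induction.

Let $F(h)=f(x+h)+\|h\|^2$. By (8),
$$F(h_{k+1})-F(h_k)\le-\lambda_k^2+\tfrac12(1.05+0.42)\lambda_k^2\le0.$$
Thus $f(x^+)\le F(h_m)\le f(x)$. Finally, since $2^{-m}\le\omega$,
$$\|\nabla f(x^+)\|\le\|g_m\|+2\|h_m\|\le1.006\sqrt{3L}\,2^{-m}t+0.03\le1. \qquad∎$$

### A.4 Rounds around degenerate saddles

*Proof of Lemma 4.* Choose a unit vector $u$ that violates (2), and set $a=\max\{1,H[u,u]\}$. Changing the sign of $u$ if necessary, we have $b:=-T[u,u,u]>\sqrt{Ka}$.

The function $\mu(s)=-\lambda_{\min}(\nabla^2f(x+su))$ is continuous, with $\mu(0)\le1$ and $\mu\le L$. By (5),
$$\mu(s)\ge bs-a-s^2/2.$$

*Step 1: choosing the scale.* For $\sigma\ge4$, let $s(\sigma)=\inf\{s\ge0:\mu(s)\ge\sigma\}\in(0,\infty]$. Let $\sigma_0$ be the power of four in $[4a,16a)$. At $s=2\sigma_0/b$ we have $s^2\le64\sigma_0/K$, and hence
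$$\mu(s)\ge2\sigma_0-\sigma_0/4-32\sigma_0/K\ge\sigma_0.$$
So $s(\sigma_0)^2/\sigma_0\le64/K$.

Among the powers of four $\sigma\ge\sigma_0$, choose one that minimizes $s(\sigma)^2/\sigma$. A minimizer exists and is at most $L$, because $s(\sigma)=\infty$ for $\sigma>L$. Put $s=s(\sigma)$. Minimality gives $s(4\sigma)\ge2s$. By continuity of $\mu$,
$$\mu(s)=\sigma,\qquad\mu(2s)\le4\sigma,\qquad s\le8\sqrt{\sigma/K}=\theta\sqrt\sigma/72. \tag{9}$$
Let $v$ be a unit bottom eigenvector of $\nabla^2f(x+su)$.

*Step 2: $v$ is correlated with the noise at $x$.* We have $(Ls)^2\le64L^3/K\le128l^2/K\le\tau/4$. Assumption 2 at $x+su$ and Minkowski's inequality give
$$\big(E_z\langle v,\nabla f_z(x)\rangle^2\big)^{1/2}\ge\sqrt\tau-Ls\ge\sqrt\tau/2.$$
This proves item 1.

*Step 3: $v$ has small curvature at $x$.* The function $\phi(t)=\nabla^2f(x+tu)[v,v]$ has a 1-Lipschitz derivative. By (9), $\phi(s)=-\sigma$ and $\phi(2s)\ge-4\sigma$. Hence
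$$H[v,v]=\phi(0)\le2\phi(s)-\phi(2s)+s^2\le3\sigma. \tag{10}$$

*Step 4: the kick raises $f$ only slightly.* Let $\xi'$ and $w$ be as in item 2. For every $\lambda\ge-1$ we have $\sigma/(\lambda+\sigma)\le4/3$ and $\lambda\sigma^2/(\lambda+\sigma)^2\le\sigma/4$. Therefore $\|w\|\le3/2$ and $H[w,w]\le\sigma/2$. By (6), the average value at $x\pm\sqrt\sigma\,w$ is at most
$$f(x)+\tfrac14\sigma^2+\tfrac{81}{384}\sigma^2\le f(x)+\tfrac12\sigma^2.$$

*Step 5: the kick creates negative curvature.* Pair the equation $(\nabla^2f(x+su)+\sigma I)v=0$ with $w$. Using (5) and $(H+\sigma I)w=\sigma\xi'$, we get
$$\big|\sigma\langle v,\xi'\rangle+s\,T[u,v,w]\big|\le\tfrac34s^2\le\theta\sigma/4.$$
Thus $|T[u,v,w]|\ge\theta\sigma/(2s)\ge36\sqrt\sigma$.

Let $e_\pm=(u\pm v)/2$. By the symmetry of $T$,
$$T[w,e_+,e_+]-T[w,e_-,e_-]=T[u,v,w].$$
So some $e\in\{e_+,e_-\}$ has $|T[w,e,e]|\ge18\sqrt\sigma$, and $\|e\|\le1$. The quadratic form $H+I$ is convex and $H[u,u]\le\sigma/4$. Together with (10), this gives
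$$H[e,e]\le\tfrac12(\sigma/4+1+3\sigma+1)\le2\sigma.$$
For the appropriate sign in $y=x\pm\sqrt\sigma\,w$, (5) now yields
$$\nabla^2f(y)[e,e]\le2\sigma-18\sigma+\tfrac98\sigma\le-14\sigma. \qquad∎$$

*Proof of Lemma 5.* Take $\sigma$ and $v$ from Lemma 4. By Lemma 1(a), $|\langle v,\xi\rangle|\ge\theta$ with probability at least $1/2$. Unless its call is bad, Kick computes $w=\sigma(H+\sigma I)^{-1}\xi'$ with $\|\xi'-\xi\|\le\eta\le\theta/4$, so item 2 applies.

Let $y$ be the kicked point with $\lambda_{\min}\le-14\sigma$. If the opposite point has value at most $f(x)-\sigma^2$, we are done. Otherwise $f(y)\le f(x)+2\sigma^2$.

By Lemma 2, with conditional probability at least $1/2$, either a call is bad or Curv$(y)$ outputs a unit vector $v'$ with $\nabla^2f(y)[v',v']\le-7\sigma$. In the latter case, (6) at $y$ gives
$$\min_\pm f(y\pm\sqrt\sigma\,v')\le f(x)+\big(2-\tfrac72+\tfrac1{24}\big)\sigma^2\le f(x)-1. \qquad∎$$

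### A.5 Proofs of convergence and computational complexity

*Proof of Theorem 1.* The probability that some call is bad is at most $S\eta\le\delta/2$.

Consider a round that starts at a point violating $H\succeq-I$ or (2). If $H\not\succeq-I$, the direction from Lemma 2 gives a decrease of at least $5/24$, by (6). Otherwise Lemma 5 applies. In both cases, the probability that the round has neither a bad call nor a decrease of $c_0$ is at most $(3/4)^J\le\delta/(2N)$. So with probability at least $1-\delta$, no call is bad and every such round ends in Step 2.

On this event, Step 3 is reached only when $H\succeq-I$ and (2) hold. A returned point therefore satisfies Definition 1. If Step 3 moves to $x^+$ instead, Lemma 3 shows that $f$ does not increase and that the next round either returns or ends in Step 2. At most $\Delta/c_0$ rounds end in Step 2, so the algorithm returns within $N$ rounds.

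For the last claim, let $u$ be a unit vector, $s\ge0$ and $a=\max\{1,H[u,u]\}$, so that $H[u,u]\ge a-2$. By (4),
$$f(x+su)-f(x)\ge-s+\tfrac{a-2}2s^2-\tfrac{\sqrt{Ka}}6s^3-\tfrac1{24}s^4\ge-2-Ks^4.$$
The second inequality uses $\frac{\sqrt{Ka}}6s^3\le\frac a2s^2+\frac K{72}s^4$ and $s+s^2\le2+s^4$. Undoing the normalization gives the theorem with $\Lambda=KM$. ∎

*Proof of Theorem 2.* A round makes $O(Jm\log^2(4L))$ calls to Solve. It also makes $O(m^3+J\log^2(4L))$ further passes over the data. By Lemma 1(b), its expected cost is $\tilde O(n+n^{3/4}\sqrt L)$. In the original units, $L$ becomes $L/\epsilon_h$ and $\Delta$ becomes $\Delta M^{1/3}\epsilon^{-4/3}$. ∎

## Appendix B: Proof of the lower bound

### B.1 The instances

Let $p\in\{3,4\}$ and $D=d-3$. For $X=(t,y,x)\in\mathbb R\times\mathbb R^2\times\mathbb R^D$, put
$$q=\|x\|^2+100\|y\|^2-t^2,\qquad s=\|x\|^2+\|y\|^2,\qquad B_4=25q^2+4s^2,\qquad B_3=0.$$
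Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\Psi$ be smooth and convex, equal to $r^6$ on $[0,2R]$ and affine on $[3R,\infty)$. For an order-$p$ tensor $Y$ on $\mathbb R^D$, define
$$F_Y(X)=\chi(\|X\|/R)\big(B_p(X)-5Y[x,\dots,x]\big)+\Psi(\|X\|).$$
The six components are $F_Y\pm t$, $F_Y\pm y_1$ and $F_Y\pm y_2$. We write $F_u$ when $Y=u^{\otimes p}$ for a unit vector $u$.

Suppose $\|Y\|\le2$. On the shell $R\le\|X\|\le2R$, the first term of $F_Y$ has gradient $O(R^3)$ and Hessian $O(R^2)$, with absolute constants. The second term has gradient norm at least $6R^5$ and Hessian at least $6R^4I$. Beyond the shell only the second term remains. We can therefore fix an absolute $R\ge1$ such that
$$\nabla^2F_Y(X)\succeq0\quad\text{and}\quad\|\nabla F_Y(X)\|\ge1\qquad\text{whenever }\|X\|\ge R. \tag{11}$$
The derivatives of the radial functions, and of the polynomial on $\|X\|\le2R$, are bounded in operator norm independently of $D$. Also $F_Y(0)=0$ and $F_Y\ge-O(R^4)$. This gives item 1 of Theorem 3.

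### B.2 The CNC condition holds everywhere

**Lemma 6.** There is an absolute $\kappa\in(0,1]$ with the following property. Let $p=4$, $D\ge3$ and $\|Y-u^{\otimes4}\|\le\kappa$. Whenever $\lambda_{\min}(\nabla^2F_Y(X))<0$, every unit bottom eigenvector has a $(t,y)$-part of norm at least $\kappa$. Consequently, Assumption 2 holds with $\tau_0=\kappa^2/3$.

*Proof.* For a unit vector $X$ and $b\ge0$, let
$$\mathcal H(X,b)=\nabla^2G(X)+b(I+4XX^\top),$$
with $G$ as in (3). We first show that *if $\lambda=\lambda_{\min}(\mathcal H)\le0$, then no unit vector $V=(0,0,v)$ is an eigenvector for $\lambda$.*

Suppose $V$ is one. Put $\pi=\langle u,x\rangle^2\langle u,v\rangle^2$, so that $\pi\le s\le1$. Then
$$\lambda=\mathcal H[V,V]=100q+16s+b+(232+4b)\langle x,v\rangle^2-60\pi\ \ge\ 100q+16s+b-60\pi. \tag{12}$$
The $t$-coordinate of $\mathcal HV=\lambda V$ reads $(4b-200)\,t\,\langle x,v\rangle=0$. There are three cases.

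- If $t=0$, then $q\ge s=1$, and (12) gives $\lambda\ge56$. This is impossible.
- If $\langle x,v\rangle=0$, Bessel's inequality gives $\pi\le\|x\|^2/4$, so $\lambda\ge100q+s$.
- If $b=50$, then $b\ge50s$, so again $\lambda\ge100q+s$.

Thus $s\le-100q$. Also $q<0$, because $s=0$ forces $q=-1$.

Choose a unit vector $e\in\mathbb R^2$ orthogonal to $y$, and let $V'=(0,e,0)$. Then $\mathcal H[V',V']=10^4q+16s+b$. By (12),
$$\lambda-\mathcal H[V',V']\ge9900|q|-60s\ge3900|q|>0.$$
This contradicts the minimality of $\lambda$, and proves the italicized statement.

We now make it uniform. The Hessian of $F_Y$ vanishes at $0$, so by (11) only points with $0<\|X\|<R$ matter. At such a point,
$$\|X\|^{-2}\nabla^2F_Y(X)=\mathcal H\big(X/\|X\|,\,6\|X\|^2\big)+E,\qquad\|E\|\le60\|Y-u^{\otimes4}\|.$$

Suppose the lemma fails for every $\kappa=1/j$, possibly in varying dimensions, with points $X_j$ and eigenvectors $V_j$. Compress the matrix above to $\mathbb R^3\times U_j$, where $U_j$ is a three-dimensional subspace containing $u_j$ and the $x$-parts of $X_j$ and $V_j$. Identify $U_j$ isometrically with $\mathbb R^3$ so that $u_j$ is the first basis vector.

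The compression of $\mathcal H$ is then the matrix $\mathcal H$ for $D=3$. The vector $V_j$ still minimizes the Rayleigh quotient of the compression of $\mathcal H+E_j$, with a negative value. The quantities $X_j/\|X_j\|$, $6\|X_j\|^2$ and $V_j$ lie in compact sets, while $E_j$ and the $(t,y)$-part of $V_j$ tend to zero. A convergent subsequence contradicts the italicized statement.

Finally, for any $V$,
$$E_z\langle V,\nabla f_z\rangle^2=\langle V,\nabla F_Y\rangle^2+\tfrac13\big(V_t^2+\|V_y\|^2\big),$$
which gives the last claim. ∎

### B.3 Local minimizers reveal the hidden direction

**Lemma 7.** For every $\Lambda>0$ there is $\alpha>0$, independent of $D\ge2$, such that no point of the cone $\mathcal C=\{X:|\langle u,x\rangle|\le\|x\|/2\}$ is a $(3\alpha,\Lambda)$-local minimizer of order $p$ of $F_u$.

*Proof.* We first show that the origin is the only critical point in $\mathcal C$. By (11), a critical point has $\|X\|<R$. For $p=4$, we have $G\ge0$ on $\mathcal C$ and $\langle X,\nabla F_u(X)\rangle=4G(X)+6\|X\|^6$, which forces $X=0$. For $p=3$, a critical point satisfies $6\|X\|^4X=15\langle u,x\rangle^2(0,0,u)$. It is therefore a multiple of $(0,0,u)$, and the only such point in $\mathcal C$ is $0$.

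Define
$$\Gamma(X)=\sup_{X'}\big\{F_u(X)-F_u(X')-\Lambda\|X'-X\|^{p+1}\big\}.$$
This function is lower semicontinuous, and it is positive at every noncritical point. It is also positive at $0$, since $F_u(r,0,ru)\le-r^p+8r^6$ for small $r>0$. On $\|X\|\ge R$ it is bounded away from zero, by (11) and the bound on the Hessian.

For $D=2$, compactness therefore gives $\inf_{\mathcal C}\Gamma>0$. Call this infimum $4\alpha$. For larger $D$, restrict the $x$-part of $X'$ to a plane containing $u$ and $x$. This gives the same bound. ∎

### B.4 Finding the hidden direction takes linearly many queries

We hide $u$ in the spiked tensor model of Richard and Montanari (2014). The proof uses the truncated likelihood method of Simchowitz et al. (2017), and we claim no novelty for this step. The query complexity of the model is studied in its own right in arXiv:2612.43030.

**Lemma 8.** Let $\beta\in(0,1]$ and $\nu=\beta^2/100$. Let $Y=u^{\otimes p}+\beta W$, where $u$ is uniform on the sphere and $W$ is an independent tensor with i.i.d. $N(0,1/D)$ entries. An algorithm making at most $\nu D/100-1$ IFO calls outputs a point outside $\mathcal C$ with probability at most $e^{-\nu D/30}$.

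*Proof.* Fix the internal randomness and count the output as a final query. There are then $k_*\le\nu D/100$ queries. Let $U_k$ be the span of the $x$-parts of the first $k$ queries, and let $o_k$ be the squared norm of the projection of $u$ onto $U_k$. An output outside $\mathcal C$ implies the event $\mathcal E_u=\{o_{k_*}>\nu\}$.

Let $\Pi_k$ project onto the span of the product tensors with at least $p-1$ factors in $U_k$. We reveal $\Pi_kY$ after the $k$-th query, which determines all answers so far. We have
$$\|\Pi_ku^{\otimes p}\|_F^2=o_k^p+p\,o_k^{p-1}(1-o_k)\le4o_k^2.$$

Fix $u$. Let $P_u$ be the law of the transcript, and let $Q$ be its law when $Y=\beta W$. Given the past, the increment $(\Pi_k-\Pi_{k-1})Y$ is Gaussian with variance $\beta^2/D$ in each new direction. Its mean is $(\Pi_k-\Pi_{k-1})u^{\otimes p}$ under $P_u$, and zero under $Q$. If $Z_k$ is the likelihood ratio after $k$ answers, it follows that
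$$Z_k^2\exp\big(-D\|\Pi_ku^{\otimes p}\|_F^2/\beta^2\big)$$
is a $Q$-martingale with mean one.

Stop as soon as a query with $o_k>\nu$ is chosen, before it is answered. The stopped transcript determines $\mathcal E_u$, and its likelihood ratio $Z$ satisfies $E_QZ^2\le e^{4\nu^2D/\beta^2}$. By the Cauchy–Schwarz inequality,
$$P_u(\mathcal E_u)\le e^{\nu D/50}\,Q(\mathcal E_u)^{1/2}.$$

Under $Q$, the subspace $U_{k_*}$ does not depend on $u$. Its unit sphere has a $\frac12$-net of size at most $5^{k_*}$. On $\mathcal E_u$, some net point $w$ has $\langle w,u\rangle>\sqrt\nu/2$. For each fixed $w$, this spherical cap has measure at most $e^{-\nu D/8}$. Averaging over $u$ and using Jensen's inequality gives
$$E_uP_u(\mathcal E_u)\le e^{\nu D/50}\,5^{k_*/2}\,e^{-\nu D/16}\le e^{-\nu D/30}. \qquad∎$$

*Proof of Theorem 3.* A union bound over a product of nets gives an absolute $C_0\ge1$ such that $\|W\|\le C_0$ with probability at least $1/2$. Take $\alpha$ from Lemma 7, and choose $\beta$ with
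$$\beta C_0\le\min\{\kappa,\ \alpha/(5(2R)^4)\}.$$

On the event $\|W\|\le C_0$, item 1 holds, and for $p=4$ so does item 2, by Lemma 6. On the same event $|F_Y-F_u|\le\alpha$ everywhere. An $(\alpha,\Lambda)$-local minimizer of $F_Y$ is then a $(3\alpha,\Lambda)$-local minimizer of $F_u$, so it lies outside $\mathcal C$ by Lemma 7.

By Lemma 8, the success probability conditional on $\|W\|\le C_0$ is at most $2e^{-\nu D/30}$. Some fixed instance therefore has success probability at most this value. Taking $c=\nu/200$ and $d$ large proves the theorem for $p=4$. The case $p=3$ gives its last sentence. ∎
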